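# Short Convergence Proofs for Black-Box Reductions of Zeroth-Order Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

The reductions *AdaptRdct-C* and *AdaptRdct-NC* of Gu et al. (2021) turn a zeroth-order solver for strongly convex problems into a solver for convex and non-convex problems. Their published analyses follow the exact minimizers of the subproblems from stage to stage. We give proofs that never use these minimizers. The solver's guarantee is read as a comparison with an arbitrary point, and the two convergence theorems follow by choosing that point. In the convex case one scalar recursion gives the full theorem with a smaller constant. In the non-convex case two inequalities and a telescoping sum replace the Moreau envelope argument. The non-convex bound is false as printed, as we show by two one-dimensional examples. We prove a corrected bound for all parameter values, with the same rate, and it implies the printed bound on an explicit range.

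**Keywords:** Zeroth-order optimization, black-box reduction, adaptive regularization, proximal point method

## 1. Introduction

Zeroth-order (ZO) algorithms minimize a function using only its values, and their cost is measured in function queries. Gu et al. (2021) showed that such an algorithm needs to be analyzed only on strongly convex objectives. Their two main theorems carry the guarantee over to convex and non-convex objectives, by running the algorithm on a sequence of quadratically regularized subproblems.

Both proofs measure progress against the minimizer of the current subproblem. This point changes at every stage, and most of the work goes into controlling it. That work can be avoided. After one rearrangement, the optimal value of the subproblem appears in the solver's guarantee only on the larger side. It can then be replaced by the value at any point, even one that depends on the solver's output. We use the minimizer of the original objective in the convex case. In the non-convex case we use the previous iterate and a gradient step from the output. Table 1 shows what this removes.

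Table 1: Steps in the two analyses. Equation ranges refer to Gu et al. (2021).

| Framework | Gu et al. (2021) | This paper |
|---|---|---|
| *AdaptRdct-C* | Eqs. (21)–(30): locate the subproblem minimizers by strong convexity, compare consecutive gaps, solve a recursion, convert back to the original objective | One recursion, with no use of convexity or of any norm inequality |
| *AdaptRdct-NC* | Eqs. (31)–(50): bound the Moreau envelope gradient, sum by parts, bound the distance to the proximal points, take a second weighted sum | Two inequalities at the actual iterate and one telescoping sum |

**Contributions.**

1. We prove Theorem 1 of Gu et al. (2021) in a few lines, with its constant $\frac12+\frac{2}{\sqrt{\mathcal K_0}}$ lowered to $\frac12+\frac{1}{2\sqrt{\mathcal K_0}}$.
2. We give a short proof of a corrected form of their Theorem 2. It yields their query complexity without the factor $\log(1/\epsilon)$.
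3. We show that both corrections are necessary. The bound must grow with the exponent of the sampling weights, and it must contain the solver's error multiplied by the smoothness constant.

The analyses of particular solvers (ZO-SVRG, ZO-SAGA and ZO-Varag) are inputs to the reductions, and we do not revisit them.

## 2. Related Work

**Reductions for Convex Problems:** Allen-Zhu and Hazan (2016) introduced geometrically decreasing regularization as a black-box reduction. Their proof bounds the distance from each regularized minimizer to the optimum (their Claim 3.4) and then compares consecutive gaps. Gu et al. (2021) adapted that proof to solvers with an additive error, and Gu et al. (2024) extended the result to composite objectives with the same constant. These are the closest analyses we know. Our recursion against a fixed point has the familiar form of an estimate sequence argument (Nesterov, 2004), but we have not seen it used for this reduction.

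**Reductions for Non-convex Problems:** *AdaptRdct-NC* is an inexact proximal point method (Rockafellar, 1976). Its published proof follows the Moreau envelope analyses of Chen et al. (2018, 2019), whose bounds do include the dependence on the sampling exponent. Charging the solver's relative error to the decrease in the objective, as we also do, appears in Chen et al. (2018) and in Gu et al. (2021, Eqs. (37)–(39)). Deng and Gao (2025) likewise allow a relative plus an absolute error.

Carmon et al. (2018, Lemma 3.1) and Paquette et al. (2018) bound the gradient directly at the iterate and telescope, and we take this idea from them. Their solvers stop on a test of the subproblem's gradient, and their stages never increase the objective. Neither property is available here, since the solver controls only expected function values up to an additive error. Our non-convex proof obtains substitutes for both from a single inequality.

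## 3. Preliminaries

We consider

$$\min_{\mathbf x\in\mathbb R^d} f(\mathbf x), \tag{1}$$

where $f$ has a minimizer $\mathbf x^*$. In Gu et al. (2021) $f$ is a finite sum, but only the solver uses that structure. All norms are Euclidean.

**Definition 1** *For differentiable $f$, let $R(\mathbf x,\mathbf y)=f(\mathbf y)-f(\mathbf x)-\langle\nabla f(\mathbf x),\mathbf y-\mathbf x\rangle$. With each inequality required for all $\mathbf x,\mathbf y$, we call $f$*

- *$L$-smooth if $|R(\mathbf x,\mathbf y)|\le\frac L2\|\mathbf y-\mathbf x\|^2$;*
- *$\gamma$-strongly convex if $R(\mathbf x,\mathbf y)\ge\frac\gamma2\|\mathbf y-\mathbf x\|^2$;*
- *$\sigma$-strongly non-convex (or $\sigma$-weakly convex) if $R(\mathbf x,\mathbf y)\ge-\frac\sigma2\|\mathbf y-\mathbf x\|^2$.*

### 3.1 Assumptions

**A 1** *$f$ is convex.*

**A 2** *$f$ is $L$-smooth and $\sigma$-strongly non-convex, with $0<\sigma\le L$.*

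Gu et al. (2021) do not list smoothness among the hypotheses of their Theorem 2, but their algorithm, bound and proof all use it. The convention $\sigma\le L$ is also theirs.

## 4. Convergence of the Reduction Frameworks

At stage $s$, each framework forms a strongly convex function $f^{(s)}\ge f$ and runs the solver from $\mathbf x_{s-1}$ to obtain $\mathbf x_s$.

**Definition 2 (ZOOD Property; Gu et al., 2021)** *Stage $s$ has ZO objective decrease with factor $k\in(0,1)$ and error $\delta_\mu\ge0$ if, conditionally on the earlier stages,*

$$\mathbb E\big[f^{(s)}(\mathbf x_s)-\min f^{(s)}-\delta_\mu\big]\le k\big[f^{(s)}(\mathbf x_{s-1})-\min f^{(s)}-\delta_\mu\big]. \tag{2}$$

We write $\mathcal C(L,\gamma)$ for the number of queries the solver needs to achieve a fixed factor $\mathcal K_0\in(0,1)$ on an $L$-smooth, $\gamma$-strongly convex function.

Move $\min f^{(s)}+\delta_\mu$ to the right side of (2), where its coefficient becomes $1-k>0$, and take total expectations. Since $\min f^{(s)}\le f^{(s)}(\mathbf z)$ for every outcome, any random point $\mathbf z$ satisfies

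$$\mathbb E f^{(s)}(\mathbf x_s)\le k\,\mathbb E f^{(s)}(\mathbf x_{s-1})+(1-k)\big[\mathbb E f^{(s)}(\mathbf z)+\delta_\mu\big]. \tag{3}$$

This is all we use about the solver. The expected values at the iterates are finite. Indeed, they are bounded below by $f(\mathbf x^*)$. They are bounded above by induction with $\mathbf z=\mathbf x_{s-1}$, because both frameworks have $f^{(s)}(\mathbf x_{s-1})\le f^{(s-1)}(\mathbf x_{s-1})$, where $f^{(0)}=f$.

### 4.1 *AdaptRdct-C*: Comparing with the Optimal Solution

> **Algorithm 1** *AdaptRdct-C* (Gu et al., 2021)
>
> **Input:** $\mathbf x_0$, $S\ge1$, $\gamma_1>0$, $\mathcal K_0\in(0,1)$.
>
> **For** $s=1,\dots,S$: set $\gamma_s=\mathcal K_0^{(s-1)/2}\gamma_1$ and $f^{(s)}(\mathbf x)=f(\mathbf x)+\frac{\gamma_s}{2}\|\mathbf x-\mathbf x_0\|^2$, and compute $\mathbf x_s$ satisfying (2) with $k=\mathcal K_0$.
>
> **Output:** $\mathbf x_S$.

**Theorem 1** *Let A1 hold, with $f(\mathbf x_0)-f(\mathbf x^*)\le\Delta$ and $\|\mathbf x_0-\mathbf x^*\|^2\le\Theta$. Then Algorithm 1 satisfies*

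$$\mathbb E[f(\mathbf x_S)-f(\mathbf x^*)]\le\delta_\mu+\mathcal K_0^S[\Delta-\delta_\mu]+\Big(\frac12+\frac1{2\sqrt{\mathcal K_0}}\Big)\mathcal K_0^{S/2}\gamma_1\Theta. \tag{4}$$

The proof is in Appendix A. With $\gamma_1=\Delta/\Theta$, the right side of (4) is at most $\delta_\mu+2\mathcal K_0^{(S-1)/2}\Delta$, which gives the query complexity.

**Corollary 1** *For fixed $\mathcal K_0$ and $2\delta_\mu\le\epsilon\le\Delta/2$, Algorithm 1 reaches expected error $\epsilon$ with $\sum_{s=1}^S\mathcal C(L+\gamma_s,\gamma_s)$ queries on an $L$-smooth convex function, where $S=\mathcal O(\log(\Delta/\epsilon))$.*

**Remark 1** The proof of (4) uses neither convexity nor differentiability. They serve only to make an efficient solver available. Thus (4) also contains Eq. (3.3) of Allen-Zhu and Hazan (2016), where $\mathcal K_0=1/4$ and $\delta_\mu=0$, with the constant $4.5$ lowered to $1.5$. It contains Theorem 1 of Gu et al. (2024) as well, since their extra error $\mathcal E$ amounts to replacing $\delta_\mu$ by $\delta_\mu+\mathcal E/(1-\mathcal K_0)$.

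### 4.2 *AdaptRdct-NC*: Comparing with a Gradient Step

We use the abbreviations

$$\mathcal K=\frac{\sigma^2\mathcal K_0}{L^2},\qquad M=L+2\sigma,\qquad B=\frac{16\sigma(2\mathcal K+1)}{1-\mathcal K}.$$

> **Algorithm 2** *AdaptRdct-NC* (Gu et al., 2021)
>
> **Input:** $\mathbf x_0$, $S\ge1$, $\mathcal K_0\in(0,1)$, $\tau>0$.
>
> **For** $s=1,\dots,S+1$: set $f^{(s)}(\mathbf x)=f(\mathbf x)+\sigma\|\mathbf x-\mathbf x_{s-1}\|^2$, and compute $\mathbf x_s$ satisfying (2) with $k=\mathcal K/s$.
>
> **Output:** $\mathbf x_{\alpha+1}$, where $\alpha\in\{0,\dots,S\}$ is drawn independently with probability $p_\alpha=\alpha^\tau/\sum_{j=0}^Sj^\tau$.

The original normalizing sum stops at $S-1$. We extend it to $S$ so that the probabilities add up to one.

Take $\Delta=f(\mathbf x_0)-f(\mathbf x^*)$ and note that $\frac{64-16\mathcal K}{1-\mathcal K}\sigma=B+48\sigma$. The bound printed as Theorem 2 of Gu et al. (2021) then reads

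$$\mathbb E\|\nabla f(\mathbf x_{\alpha+1})\|^2\le B\Big(\frac\Delta S+\delta_\mu\Big)+(48+4L^2)\sigma\delta_\mu. \tag{5}$$

Section 5 shows that (5) does not hold for all parameters. The following bound does, and is proved in Appendix B.

**Theorem 2** *Let A2 hold, with $f(\mathbf x_0)-f(\mathbf x^*)\le\Delta$, and put $\bar\tau=\max\{\tau,1\}$. Then Algorithm 2 satisfies*

$$\mathbb E\|\nabla f(\mathbf x_{\alpha+1})\|^2\le\frac{\bar\tau+1}{5}\,B\Big(\frac{\Delta}{S+1}+\delta_\mu\Big)+3M\delta_\mu. \tag{6}$$

**Remark 2** For $\tau\le4$, inequality (6) implies (5) with its exact constants if $\delta_\mu=0$ or $3L\le(42+4L^2)\sigma$. The latter condition holds for every $L$ once $\sigma\ge1/8$. Moreover, the second step of Eq. (47) in Gu et al. (2021) actually leads to $4L^2/\sigma$ in place of $4L^2\sigma$. If (5) is read that way, (6) implies it for $\tau\le4$ with no condition on $\sigma$.

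The proof of Theorem 2 needs only $k\le\mathcal K/2$ for $s\ge2$, so every stage may use the constant factor $\mathcal K/2$. Calling the solver $m$ times in succession gives (2) with factor $\mathcal K_0^m$ and the same $\delta_\mu$. Hence $\mathcal O(\log(2L/\sigma))$ calls per stage suffice.

**Corollary 2** *Fix $\mathcal K_0$ and $\tau$, and let $\delta_\mu$ be at most a sufficiently small constant times $\epsilon^2/L$. With the constant factor $k=\mathcal K/2$, Algorithm 2 achieves $\mathbb E\|\nabla f(\mathbf x_{\alpha+1})\|^2\le\epsilon^2$ using*

$$\mathcal O\Big(\Big(1+\frac{\sigma\Delta}{\epsilon^2}\Big)\,\mathcal C(M,\sigma)\log\frac{2L}{\sigma}\Big)$$

*queries.*

This removes the factor $\log S$ from Corollary 2 of Gu et al. (2021). Chen et al. (2019, Theorem 2) obtained the same saving for the first-order solver Katyusha.

## 5. Necessity of the Corrections

The bounds (5) and (6) differ in the term $M\delta_\mu$ and in the dependence on $\tau$. Both differences are forced.

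**Proposition 1** *There are functions on $\mathbb R$ satisfying A2, and runs of Algorithm 2, that violate (5) for all large $S$ in each of the following cases.*

*(a) $\tau$ is arbitrary, $\delta_\mu>0$ and $2M>B+(48+4L^2)\sigma$. An example is $L=1$, $\sigma=1/100$.*

*(b) $\tau>5$, $\delta_\mu=0$, $\sigma=1$ and $L$ is large enough.*

The proof is in Appendix C. The first example has squared gradient $2M\delta_\mu$, compared with the term $3M\delta_\mu$ in (6). For every $\tau\ge1$, the second comes within a factor $6/5$ of (6) as $S$ and then $L$ tend to infinity.

We do not decide whether the exact constants of (5) hold for parameters covered by neither Remark 2 nor Proposition 1, such as $4<\tau\le5$. However, whenever $\tau\le5$ and case (a) does not apply, the right side of (6) is at most $\frac65+\frac32<3$ times that of (5).

## 6. Conclusion

Both reductions can be analyzed through the comparison inequality (3), without locating the minimizer of any subproblem. This proves the convex theorem with a better constant. It also proves the non-convex theorem, with the two corrections that its statement requires.

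## Appendix

Appendices A and B prove Theorems 1 and 2. Appendix C gives the examples, which neither proof uses.

## Appendix A. Proof of *AdaptRdct-C*

**Proof of Theorem 1** Let $a_s=\mathbb E f^{(s)}(\mathbf x_s)-f(\mathbf x^*)-\delta_\mu$, with $f^{(0)}=f$, so that $a_0\le\Delta-\delta_\mu$. The regularizers decrease with $s$ and vanish at $\mathbf x_0$, so $f^{(s)}(\mathbf x_{s-1})\le f^{(s-1)}(\mathbf x_{s-1})$. Also $f^{(s)}(\mathbf x^*)\le f(\mathbf x^*)+\gamma_s\Theta/2$. Hence (3) with $\mathbf z=\mathbf x^*$ gives

$$a_s\le\mathcal K_0\,a_{s-1}+\frac{1-\mathcal K_0}{2}\,\gamma_s\Theta. \tag{7}$$

Unrolling (7) and using $\mathcal K_0^j\gamma_{S-j}=\mathcal K_0^{j/2}\gamma_S$, we get

$$a_S\le\mathcal K_0^Sa_0+\frac{1-\mathcal K_0}{2}\,\gamma_S\Theta\sum_{j\ge0}\mathcal K_0^{j/2}=\mathcal K_0^Sa_0+\frac{1+\sqrt{\mathcal K_0}}{2}\,\gamma_S\Theta.$$

Since $f\le f^{(S)}$ and $\gamma_S=\mathcal K_0^{(S-1)/2}\gamma_1$, this proves (4). ■

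## Appendix B. Proof of *AdaptRdct-NC*

**Proof of Theorem 2** Let $D_s=\mathbb E[f(\mathbf x_{s-1})-f(\mathbf x_s)]+\delta_\mu$. We have $f^{(s)}\ge f$, with equality at $\mathbf x_{s-1}$. So (3) with $\mathbf z=\mathbf x_{s-1}$ gives $D_s\ge0$.

Write $\mathbf g=\nabla f(\mathbf x_s)$ and $\mathbf h=\nabla f^{(s)}(\mathbf x_s)$. Since $f^{(s)}$ is $M$-smooth, the point $\mathbf z=\mathbf x_s-\mathbf h/M$ satisfies $f^{(s)}(\mathbf z)\le f^{(s)}(\mathbf x_s)-\|\mathbf h\|^2/(2M)$. With this $\mathbf z$, (3) gives

$$\frac{\mathbb E\|\mathbf h\|^2}{2M}\le\frac{k}{1-k}\,\mathbb E\big[f^{(s)}(\mathbf x_{s-1})-f^{(s)}(\mathbf x_s)\big]+\delta_\mu\le\frac{k}{1-k}D_s+\delta_\mu. \tag{8}$$

Since $\mathbf x_{s-1}-\mathbf x_s=(\mathbf g-\mathbf h)/(2\sigma)$, the definition of $\sigma$-strong non-convexity gives

$$3\sigma[f(\mathbf x_{s-1})-f(\mathbf x_s)]\ge\tfrac32\langle\mathbf g,\mathbf g-\mathbf h\rangle-\tfrac38\|\mathbf g-\mathbf h\|^2=\|\mathbf g\|^2-\tfrac32\|\mathbf h\|^2+\tfrac18\|\mathbf g-3\mathbf h\|^2. \tag{9}$$

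Drop the last square, take expectations and insert (8). For $s\ge2$ this yields

$$\mathbb E\|\nabla f(\mathbf x_s)\|^2-3M\delta_\mu\le\Big(3\sigma+\frac{3Mk}{1-k}\Big)D_s\overset{①}{\le}\frac{\sigma\big(3+\frac32\sqrt{\mathcal K}\big)}{1-\mathcal K}D_s\overset{②}{\le}\frac B5D_s. \tag{10}$$

Here ① uses $\frac{k}{1-k}\le\frac{\mathcal K}{2(1-\mathcal K)}$ and $M\mathcal K\le\sigma(\sqrt{\mathcal K}+2\mathcal K)$, which follow from $k\le\mathcal K/2$ and $L\sqrt{\mathcal K}\le\sigma$. Step ② uses $\sqrt{\mathcal K}\le\frac18+2\mathcal K$.

Now average (10) with the weights $p_{s-1}$. Since $p_0=0$, $p_{s-1}\le p_S$ and $D_s\ge0$,

$$\mathbb E\|\nabla f(\mathbf x_{\alpha+1})\|^2-3M\delta_\mu\le\frac B5\,p_S\sum_{s=1}^{S+1}D_s\le\frac B5\,p_S\big[\Delta+(S+1)\delta_\mu\big].$$

Finally, the trapezoid rule overestimates the integral of the convex function $t^{\bar\tau}$ on $[0,1]$, so

$$\frac1{p_S}\ge\sum_{j=0}^S\Big(\frac jS\Big)^{\bar\tau}\ge\frac{S}{\bar\tau+1}+\frac12\ge\frac{S+1}{\bar\tau+1}.$$

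This proves (6). ■

## Appendix C. Proof of Proposition 1

Both examples use the solver that returns its starting point if that point is within $\delta_\mu$ of the optimal value, and returns the exact minimizer otherwise. This solver satisfies (2) for every $k\in(0,1)$.

**Proof of (a)** Let $f(x)=Lx^2/2$, which satisfies A2, and choose $x_0$ with $f'(x_0)^2=2M\delta_\mu$. The quadratic $f^{(1)}$ has second derivative $M$, so

$$f^{(1)}(x_0)-\min f^{(1)}=\frac{f'(x_0)^2}{2M}=\delta_\mu.$$

Hence $x_s=x_0$ for all $s$, and the left side of (5) equals $2M\delta_\mu$. As $S\to\infty$, the right side tends to $[B+(48+4L^2)\sigma]\delta_\mu$, which is smaller. For $L=1$ and $\sigma=1/100$, these two values are $2.04\,\delta_\mu$ and less than $0.69\,\delta_\mu$. ■

**Proof of (b)** For $L\ge1$ let

$$f(x)=\begin{cases}-\frac12x^2,&|x|\le1,\\[2pt]-\frac12-(|x|-1)+\frac L2(|x|-1)^2,&|x|>1.\end{cases}$$

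Its derivative is continuous and piecewise linear with slopes $-1$ and $L$, so A2 holds with $\sigma=1$. Its minimum value is $-\frac12(1+1/L)$.

Start at $x_0=2^{-S-1}$, so that $\Delta\le\frac12(1+1/L)$. If $0<x_{s-1}\le\frac12$, the derivative of the strongly convex function $f^{(s)}$ vanishes at $2x_{s-1}$. Thus $x_s=2^{s-S-1}$ for $s\le S+1$, and

$$\mathbb E|f'(x_{\alpha+1})|^2=\sum_{j=0}^Sp_{S-j}\,4^{-j}.$$

For each fixed $j$ we have $Sp_{S-j}\to\tau+1$ as $S\to\infty$. By Fatou's lemma,

$$\liminf_{S\to\infty}S\,\mathbb E|f'(x_{\alpha+1})|^2\ge\tfrac43(\tau+1),$$

which exceeds $8$ when $\tau>5$. On the other hand, $S$ times the right side of (5) is at most $\frac B2(1+1/L)$, and this tends to $8$ as $L\to\infty$. So (5) fails once $L$ and $S$ are large enough. ■
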